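# A short proof of the training error bound for underparameterized ReLU networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Martin Xavier, Chamoin and Fribourg bound the training error of an underparameterized ReLU network by a constant together with a geometrically decreasing term. This paper first proves their theorem exactly as stated, in a few lines. That proof exposes a defect: the strong convexity assumption is never satisfied, so the statement is vacuous. The same bound is then proved under satisfiable assumptions, from the fact that the nullspace of the neural tangent kernel (NTK) is locally constant. Finally, a one-neuron toy example shows that this version needs a smaller step size than the one stated, and that our threshold is sharp.

**Contents**

1 Introduction
2 Convergence of underparameterized neural networks
  2.1 Notation
  2.2 Preliminaries
  2.3 Gradient Descent for Neural Networks
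  2.4 Degenerate Limits
  2.5 Toy Example - A Single Neuron
3 Conclusion

## 1 Introduction

Small neural networks are cheap to evaluate, which makes them attractive substitutes for the online optimization in Model Predictive Control. Such networks usually cannot fit their data exactly. A guarantee for gradient descent (GD) must therefore describe both the speed of training and the error that remains.

For wide networks, Jacot et al. [4] and Du et al. [3] explained convergence by the positive definiteness of the NTK matrix. For underparameterized networks, Bowman and Montúfar [1] studied gradient flow with smooth activations. Martin Xavier et al. [8, Theorem 3] considered GD for ReLU networks with a singular NTK matrix (see also [9]). Their argument invokes a theorem of Jerray et al. [5] comparing GD with gradient flow, perturbs the eigenvalues, and diagonalizes the NTK matrix at every step.

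This paper relies instead on two known features of ReLU networks. The first is invariance under rescaling, exploited by Neyshabur et al. [10] and Dinh et al. [2]. The second is that, for a fixed activation pattern, the network is a reparameterized linear model. Liu [7] used this to identify differentiable local minima with least-squares solutions. Karhadkar et al. [6] noted that the rank of the Jacobian does not depend on the values of nonzero output weights.

The first feature proves the theorem of [8] as stated, but only because its hypotheses are inconsistent (Theorem 1). The second gives a short proof of a version that has content (Theorem 2). That version shortens the step size and requires the spectral gap to hold near the limit of GD. Neither change can be omitted. No result of [5] or [8] is used.

Section 2 gives the setting, the proofs and the counterexamples. Section 3 concludes.

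## 2 Convergence of underparameterized neural networks

### 2.1 Notation

The symbol $\|\cdot\|$ stands for the Euclidean norm and the associated operator norm. We write $I$ for the identity matrix, $\mathbb I\{E\}$ for the indicator of $E$, and $\sigma(z)=\max\{z,0\}$. As in [8], a tilde marks discrete-time quantities.

### 2.2 Preliminaries

Consider data $(x_i,y_i)\in\mathbb R^d\times\mathbb R$, $1\le i\le n$, and the network

$$f(\theta,x)=\frac1{\sqrt m}\sum_{r=1}^m a_r\,\sigma(w_r^\top x),\qquad \theta=(W,a),\quad W=(w_1,\dots,w_m).$$

Let $X_r$ be the $n\times d$ matrix whose $i$-th row is $m^{-1/2}\,\mathbb I\{w_r^\top x_i\ge0\}\,x_i^\top$. The error vector and its Jacobian are

$$v(\theta)=\sum_r a_rX_rw_r-y,\qquad J[\theta]=[\,a_1X_1,\dots,a_mX_m,\;X_1w_1,\dots,X_mw_m\,].\tag{1}$$

The loss is $\mathcal L=\frac12\|v\|^2$, its gradient is $g=J^\top v$, and the NTK matrix is $H=JJ^\top$. At the kinks of $\sigma$ these formulas serve as definitions, as in [8]. Note that $\operatorname{range}H=\operatorname{range}J$ and $\ker H=\ker J^\top$.

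Both layers are trained. GD with step size $h>0$ and the gradient flow are given by

$$\tilde\theta_{k+1}=\tilde\theta_k-h\,g(\tilde\theta_k),\qquad \dot\theta(t)=-g(\theta(t)).$$

In [8], the symbol $\tilde v_k$ stands for two sequences that agree only to first order in $h$:

- **(a)** the solution of $\tilde v_{k+1}=(I-hH[\tilde\theta_k])\tilde v_k$ with $\tilde v_0=v(\tilde\theta_0)$;
- **(b)** the actual training error $\tilde v_k=v(\tilde\theta_k)$.

Theorems 1 and 2 cover both. The constant $L$, called the Lipschitz constant of the loss in [8], is understood in the usual way as a Lipschitz constant of $g$. We need it only on a neighborhood of the limit of GD.

### 2.3 Gradient Descent for Neural Networks

**Problem 1.** *Bound $\|\tilde v_k\|$, with an explicit rate, when the NTK matrix is singular.*

The assumptions of [8] are the following, with their original numbers.

**Assumption 1.** *The iterates $\tilde\theta_k$ converge to a local minimizer $\theta^*=(W^*,a^*)$ of $\mathcal L$.*

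**Assumption 3.** *Each local minimizer of $\mathcal L$ has a neighborhood on which $\mathcal L$ is strongly convex.*

**Assumption 4.** *For all large $t$, the matrix $H[\theta(t)]$ has $n_1$ eigenvalues at least $\lambda^*>0$, and its other eigenvalues vanish.*

**Theorem 1** (Theorem 3 of [8]). *Suppose that Assumptions 1, 3 and 4 hold, that $h<2/L$ and that $h<2/\lambda^*$. Then, for some $k_0$ and all $k\ge k_0$,*

$$\|\tilde v_k\|\le\sqrt{\left(1-\tfrac12\lambda^*h\right)^{2(k-k_0)}\|\tilde v^1_{k_0}\|^2+\|\tilde v^2_{k_0}\|^2}.\tag{2}$$

*Here $\tilde v_k^1$ is the projection of $\tilde v_k$ on the $n_1$ leading eigenvectors of $H[\tilde\theta_k]$, and $\tilde v_k^2=\tilde v_k-\tilde v_k^1$.*

*Proof.* By Assumptions 1 and 3, $\theta^*$ is a strict local minimizer. However, $\mathcal L(cW^*,a^*/c)=\mathcal L(\theta^*)$ for every $c>0$. Taking $c\ne1$ close to $1$ forces $\theta^*=0$. But $\mathcal L(W,0)=\mathcal L(0)$ for every $W$, so $0$ is not a strict local minimizer either. The hypotheses are contradictory, and the statement follows. □

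**Remark 1.** The contradiction persists if Assumption 1 is weakened to $g(\tilde\theta_k)\to0$. Indeed, fixing the activation pattern and the signs of the $a_r$ shows that the attainable predictions form a finite union of polyhedral cones. This set is closed, so $\mathcal L$ always has a minimizer, and the same argument applies to it.

Theorem 1 thus says nothing about an actual training run. We replace Assumptions 3 and 4 by two satisfiable conditions.

**Assumption 3′.** *For every $r$, we have $a_r^*\neq0$, and $w_r^{*\top}x_i\ne0$ whenever $x_i\neq0$.*

**Assumption 4′.** *The point $\theta^*$ is a limit of points at which every nonzero eigenvalue of $H$ is at least $\lambda^*>0$.*

Both are implicit in the argument of [8]:

- Strong convexity in $W$ alone already excludes $a_r^*=0$. The rest of Assumption 3′ is then equivalent to the continuity of $H$ at $\theta^*$, to which that argument appeals.
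- Assumption 3 is used there only to obtain $\theta(kh)\to\theta^*$. Together with Assumption 4, this gives Assumption 4′.

Assumption 4′ also holds if the gap is assumed along the iterates, which is where [8] observes it numerically.

From now on, $\tilde v_k^1$ and $\tilde v_k^2$ are the projections of $\tilde v_k$ on the range and the nullspace of $H[\tilde\theta_k]$. Under Assumption 4 with $\theta(kh)\to\theta^*$, equation (4) below shows that these are the projections of Theorem 1 for large $k$.

**Theorem 2.** *Suppose that Assumptions 1, 3′ and 4′ hold, and let $\rho>\max\{0,\,1-\lambda^*h,\,Lh-1\}$. Then, for some $k_0$ and all $k\ge k_0$,*

$$\tilde v_k^2=\tilde v_{k_0}^2,\qquad \|\tilde v_k^1\|\le\rho^{\,k-k_0}\|\tilde v_{k_0}^1\|.\tag{3}$$

*In particular, (2) holds if $h<2/(L+\frac12\lambda^*)$ and $h<2/\lambda^*$.*

*Proof.* On a small ball $B$ around $\theta^*$, the matrices $X_r$ are constant and no $a_r$ vanishes. By (1), the spaces

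$$\mathcal V_1=\operatorname{range}J[\theta]=\sum_r\operatorname{range}X_r,\qquad \mathcal V_2=\ker J[\theta]^\top=\mathcal V_1^\perp\tag{4}$$

do not depend on $\theta\in B$.

The eigenvalues of $H[\theta^*]$ on $\mathcal V_1$ lie in $[\lambda^*,L]$. For the lower bound, fix $z\in\mathcal V_1$ and pass to the limit in $z^\top H[\theta]z\ge\lambda^*\|z\|^2$ along the points of Assumption 4′. For the upper bound, $g(\theta^*)=0$ means that $v(\theta^*)\in\mathcal V_2$, so $g(\theta)=J[\theta]^\top(v(\theta)-v(\theta^*))$ on $B$. The derivative of $g$ at $\theta^*$ is therefore $J[\theta^*]^\top J[\theta^*]$. Its norm equals $\|H[\theta^*]\|$ and is at most $L$.

For large $k$ the iterates lie in $B$, and

$$\tilde v_{k+1}=(I-hM_k)\tilde v_k,\qquad M_k=J[\xi_k]\,J[\tilde\theta_k]^\top .$$

In case (a), $\xi_k=\tilde\theta_k$. In case (b), $\xi_k=\frac12(\tilde\theta_k+\tilde\theta_{k+1})$, because $v$ is quadratic on $B$.

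By (4), $I-hM_k$ is the identity on $\mathcal V_2$ and maps $\mathcal V_1$ into itself. Since $M_k\to H[\theta^*]$, its norm on $\mathcal V_1$ is eventually less than $\rho$. This proves (3). Under the stated bounds on $h$ we may take $\rho=1-\frac12\lambda^*h$, and Pythagoras' theorem gives (2). □

**Remark 2.** On the whole range $h<2/L$ one may choose $\rho<1$. Thus $\|\tilde v_k\|$ still converges geometrically to $\|\tilde v^2_{k_0}\|$, and only the rate changes. In case (b) the limit is $\operatorname{dist}(y,\mathcal V_1)$, the least-squares residual of [7].

**Remark 3.** The proof also settles two steps left unjustified in [8]. Equations (21)–(22) there identify the eigenbases of steps $k$ and $k+1$; here the fixed splitting (4) makes eigenbases unnecessary. Inequality (23) there needs a lower bound on $1-h\lambda$ as well as an upper bound, which is the origin of the term $Lh-1$.

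### 2.4 Degenerate Limits

The proof of Theorem 2 is complete. As a supplement, we show that Assumption 3′ can be dropped for the actual training error when the gap holds along the iterates.

**Theorem 3.** *In case (b), suppose that Assumption 1 holds and that, for all large $k$, the nonzero eigenvalues of $H[\tilde\theta_k]$ are at least $\lambda^*>0$. If $h<2/L$, then (3) holds for some $k_0$ with $\rho^2=\max\{0,\,1-\lambda^*h(2-Lh)\}$. In particular, (2) holds if $h\le1/L$.*

*Proof.* Put $v^*=v(\theta^*)$. For large $k$,

$$\lambda^*\|\tilde v_k^1\|^2\le\|g(\tilde\theta_k)\|^2=h^{-2}\|\tilde\theta_{k+1}-\tilde\theta_k\|^2\longrightarrow0.\tag{5}$$

Let $\mathcal U_k=\sum_r\operatorname{range}(a_rX_r)\subseteq\operatorname{range}J[\tilde\theta_k]$, evaluated at step $k$. Only finitely many such spaces exist, and $\tilde v_k+y\in\mathcal U_k$. Hence the projection of $\tilde v_k$ on $\mathcal U_k^\perp$ takes finitely many values. It tends to $v^*$ by (5), so it eventually equals $v^*$. Thus $v^*\perp\mathcal U_k$ and $\tilde v_k-v^*\in\mathcal U_k$ for all large $k$.

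Consider one of the remaining columns $u=X_rw_r$ of $J[\tilde\theta_k]$. The weight $w_r$ does not move while $a_r=0$, so $u\in\mathcal U_j$ for the first step $j\ge k$ at which $a_r\neq0$. If there is no such step, the update $-h\,u^\top\tilde v_j$ of $a_r$ vanishes for all $j\ge k$. In both cases $u\perp v^*$. Therefore $\tilde v_k^2=v^*$ for large $k$.

The rest is Polyak's argument [11]. Near $\theta^*$, the function $\mathcal L$ is Lipschitz and its gradient agrees almost everywhere with the $L$-Lipschitz map $g$, hence everywhere. Taylor's inequality gives

$$\|\tilde v_{k+1}\|^2\le\|\tilde v_k\|^2-h(2-Lh)\|g(\tilde\theta_k)\|^2 .$$

Subtracting $\|v^*\|^2$ and using (5) yields $\|\tilde v^1_{k+1}\|^2\le\rho^2\|\tilde v_k^1\|^2$. If $h\le1/L$, then $\rho^2\le\max\{0,1-\lambda^*h\}\le(1-\frac12\lambda^*h)^2$. □

### 2.5 Toy Example - A Single Neuron

Take $m=d=1$ and the two data points $(1,c^2)$ and $(-1,-1)$, with $c>0$. For $w>0$,

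$$v=(aw-c^2,\;1)^\top,\qquad H=\operatorname{diag}(a^2+w^2,\;0).$$

The point $\theta^*=(c,c)$ is a local minimizer satisfying Assumption 3′. The Hessian there has norm $2c^2$, so every $L>2c^2$ is a local Lipschitz constant of $g$.

**The step size threshold is sharp.** Let $0<\lambda^*<L$ and $2/(L+\frac12\lambda^*)<h<2/L$. Choose $c$ such that

$$\lambda^*\le2c^2<L,\qquad 2c^2h-1>1-\tfrac12\lambda^*h .$$

Start from $w=a$ slightly above $c$. Both dynamics preserve $w=a$; call this common value $s$. The flow decreases to $c$, so Assumptions 4 and 4′ hold. GD satisfies

$$s_{k+1}-c=\bigl(1-hs_k(s_k+c)\bigr)(s_k-c).$$

The factor is close to $1-2c^2h\in(-1,0)$, so $s_k$ tends to $c$ without reaching it. In particular, the assumptions of Theorem 2 are satisfiable.

In both cases (a) and (b), we have $\|\tilde v_k^2\|=1$ and $\|\tilde v^1_{k+1}\|/\|\tilde v^1_k\|\to2c^2h-1$. Hence (2) fails for every $k_0$. For $c=1$, $\lambda^*=2$, $L=2.1$ and $h=0.9$, the true rate is $0.8$, whereas (2) asserts $0.1$.

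**Freezing the output layer does not rescue the original statement.** Fix $a=c=1$ and train only $w$, starting from $3/2$. Then $\mathcal L=\frac12(w-1)^2+\frac12$ on all of $\mathbb R$, and Assumptions 1, 3 and 4 hold with $L=\lambda^*=1$ and $h=1.8$. The iterates are $1+\frac12(-0.8)^k$, so (2) fails.

**A gap along the flow alone is insufficient.** Train both layers with $c=1$ and the local constant $L=3$. Start from $(w,a)=(5,-4+\varepsilon)$ with small $\varepsilon>0$, and take $h=1/(21-5\varepsilon)$. The flow conserves $w^2-a^2>9$, so Assumption 4 holds with $\lambda^*=9$. Both step size conditions of Theorem 2 are met.

GD, however, reaches $w=a=1+\varepsilon$ in one step and then converges to $(1,1)$. The first coordinate of the error is never zero, and its asymptotic rate is $1-2h>1-\frac92h$. So (2) fails again.

## 3 Conclusion

The theorem of [8] is true as stated, but vacuously, since rescaling rules out strong convexity. Its intended conclusion follows from one observation: near a nondegenerate limit the NTK matrix varies, but its range and nullspace do not. GD leaves the error in the nullspace unchanged and contracts the rest. The stated rate holds for $h<2/(L+\frac12\lambda^*)$ and can fail above this threshold, while geometric convergence persists up to $2/L$.

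As in [8], convergence of the parameters is assumed and $k_0$ is not estimated. A bound on the time at which the activation pattern settles would be a natural next step.
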